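# Uniformly Convex and Uniformly Smooth Spaces in Which Nowhere Normal Outward Contractions Have Fixed Points Are Asymptotically Hilbertian

Claude

*Autonomous unpublished manuscript*

Let $X$ be a uniformly convex and uniformly smooth real Banach space. Suppose that every contraction from a nonempty bounded closed convex subset of $X$ into $X$ that satisfies the nowhere normal outward condition has a fixed point. Equivalently, suppose that Ky Fan's best approximation theorem holds for contractions on such sets. We prove that $X$ is asymptotically Hilbertian, with a constant depending only on its modulus of convexity. In the opposite direction, the theorem holds for all nonexpansive mappings if weakly null sequences $\{a_n\}$ obey the parallelogram law in the limit and, for each $w$, the limit of $\|w+a_n\|$ depends only on that of $\|a_n\|$. This covers some spaces that are not isomorphic to Hilbert spaces. When $X$ also satisfies Lim's condition, the asymptotic parallelogram law is necessary and sufficient.

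## 1. Introduction

In all that follows, $X$ is a **uniformly convex and uniformly smooth** real Banach space, with moduli $\delta_X$ and $\rho_X$ and normalized duality mapping $J$. Let $C\subseteq X$ be nonempty, closed and convex, and let $P_C$ be the metric projection onto $C$. A mapping $T:C\to X$ is *nonexpansive* if its Lipschitz constant is at most one, and a *contraction* if that constant is less than one. Its fixed point set is $F(T)$.

The mapping $T$ satisfies the *nowhere normal outward (NNO) condition* if there is no $x\in C$ with $Tx\ne x$ and $P_CTx=x$. In other words,

$$F(P_CT)=F(T).\tag{1.1}$$

In Hilbert spaces, this identity allowed Matsushita and Kuroiwa [1] and Wangkeeree [2] to approximate fixed points of $T$ by averaging powers of the self-mapping $P_CT$. The condition goes back to Halpern and Bergman [3], whose fixed point theorem Fan put in the following form.

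**Theorem 1.1** [3, 4]. *If $C$ is compact and $T:C\to X$ is continuous, then $F(P_CT)\neq\emptyset$.*

For nonexpansive mappings in Hilbert spaces, Singh and Watson removed compactness.

**Theorem 1.2** [5]. *If $X$ is a Hilbert space, $C$ is bounded and $T:C\to X$ is nonexpansive, then $F(P_CT)\ne\emptyset$.*

Noncompact results in Banach spaces typically assume more: that $C$ is a ball [6], that $T$ is weakly inward [7], or that $C$ is a sunny nonexpansive retract [8]. For nonexpansive self-mappings of bounded $C$, no such assumption is needed in $X$, and a recent preprint [9] announces existence in every reflexive space. We ask which spaces support the nonself theory without extra assumptions.

*Definition 1.3.* The space $X$ has the *Fan property* if $F(P_CT)\ne\emptyset$ for every nonempty bounded closed convex $C\subseteq X$ and every contraction $T:C\to X$.

A mapping with $F(P_CT)=\emptyset$ satisfies (1.1). Thus the Fan property says exactly that NNO contractions on such sets have fixed points. In dimension at least three, only Hilbert spaces have all their metric projections nonexpansive [10]. This does not decide the question, since every finite-dimensional $X$ has the Fan property by Theorem 1.1.

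Following Pisier [11], call $X$ *asymptotically Hilbertian* if there is $D$ such that, for every $d$, some closed subspace of finite codimension has all its $d$-dimensional subspaces $D$-isomorphic to $\ell_2^d$. We also use three isometric conditions, each required for all $w\in X$ and all weakly null sequences $\{a_n\}$, $\{b_n\}$:

- **(A1)** $\|a_n\|-\|b_n\|\to0$ implies $\|w+a_n\|-\|w+b_n\|\to0$.
- **(A2)** $\|a_n+b_n\|^2+\|a_n-b_n\|^2-2\|a_n\|^2-2\|b_n\|^2\to0$.
- **(L)** $\|a_n\|\to t$ implies $\|w+a_n\|\to\Psi(\|w\|,t)$, for a function $\Psi$ depending only on $X$.

Condition (L) is of the type introduced by Lim [12]. It implies (A1) and holds in $\ell_p$-sums of finite-dimensional spaces.

This paper has two aims. The main one is to prove that **the Fan property forces $X$ to be asymptotically Hilbertian** (Theorem 3.4). In particular, no equivalent uniformly convex and uniformly smooth norm on $\ell_p$ or $L_p[0,1]$, $p\ne2$, has the property. The second is to show that (A1) and (A2) suffice, even for nonexpansive mappings (Theorem 3.6), and that under (L) the Fan property is equivalent to (A2) (Theorem 3.7). Without (L), we do not claim an exact characterization. We know of no earlier result deriving isomorphic structure from the Fan property.

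The proof turns an asymmetry of orthogonality into a contraction for which $P_CT$ has no fixed point. Excluding such contractions makes long sums of weakly null vectors nearly rotation invariant, with errors summable over dyadic scales. We use Brunel–Sucheston spreading models [13] and adapt a construction of Lin and Sternfeld [14]. The principle that contractive centering operators force Euclidean structure appears, for function spaces, in Kalton and Randrianantoanina [15].

## 2. Preliminaries

We need two classical characterizations of Hilbert spaces.

**Lemma 2.1** (Kwapień; see [16, Chapter 2]). *Suppose a Banach space $Z$ satisfies*

$$\sum_i\Big\|\sum_jU_{ij}x_j\Big\|^2\le D^2\sum_j\|x_j\|^2\tag{2.1}$$

*for all orthogonal matrices $U$ and all $x_j\in Z$. Then $Z$ is $D$-isomorphic to a Hilbert space.*

**Lemma 2.2** (see [17]). *Write $a\perp h$ if $\|a+th\|\ge\|a\|$ for all real $t$. If $\perp$ is symmetric in a normed space of dimension at least three, then the norm comes from an inner product.*

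Let $G\ne\{0\}$ be a finite-dimensional vector space. We call the elements of $c_{00}(G)$ *words* and their entries *letters*. For $x\in G^k$, let $x^n$ be the concatenation of $n$ copies of $x$. Scalar matrices act by $(Ux)_i=\sum_jU_{ij}x_j$. For a set $E$ of positions, $Ex$ is obtained by setting the letters outside $E$ to zero.

*Definition 2.3.* A *model over $G$* is a norm on $c_{00}(G)$ that is unchanged by inserting zero letters and has the following property. For all $K$ and $\varepsilon>0$, there are linear maps $A_n:G\to X$, with $A_nu\rightharpoonup0$ for every $u$, such that $Ax=\sum_nA_nx_n$ satisfies

$$\|A(Ex)\|\le(1+\varepsilon)\|Ex\|,\qquad \|Ex\|\le(1+\varepsilon)\|Ax\|\qquad(|E|\le K).\tag{2.2}$$

Replacing each letter by its image under an injective linear map $G'\to G^L$ gives a model over $G'$, called a *block model*. A norm that is a pointwise ultrafilter limit of models is also a model, because the convergence is uniform on bounded subsets of $G^K$.

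The next lemma is a version of a standard subsequence argument; compare [13, 18].

**Lemma 2.4.** *Let $G$ be normed, and let linear maps $B_n:G\to X$ satisfy $B_nu\rightharpoonup0$ and $\|B_nu\|\to\|u\|$ for all $u$. With limits along a free ultrafilter,*

$$\|(x_1,\dots,x_k)\|=\lim_{n_1}\cdots\lim_{n_k}\Big\|\sum_iB_{n_i}x_i\Big\|\tag{2.3}$$

*defines a model extending the norm of $G$.*

*Proof.* Zero letters do not affect (2.3). By weak lower semicontinuity of continuous convex functions, deleting a letter does not increase it. Hence it is a norm, and in (2.2) we may assume $|E|=K$.

Fix $\delta>0$ and a finite $\delta$-net of the unit sphere of $G^K$ for the distance $\sum_i\|x_i-x_i'\|$. For each net point $x$ and each $s=(n_1,\dots,n_K)$, let $d_s=\|\sum_iB_{n_i}x_i\|$ and let $f_s$ be a norming functional of this vector. For shorter tuples, define $d_s=\lim_nd_{s,n}$ and $f_s=\text{weak-}\lim_nf_{s,n}$. Then $d_\emptyset=1$.

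Choose $m_1<m_2<\cdots$ so that, for every net point and every increasing tuple $s$ from $\{m_1,\dots,m_{j-1}\}$,

$$\|B_{m_j}^*f_s\|<\delta2^{-j}\quad(|s|\le K),$$

$$|d_{s,m_j}-d_s|+\sum_{i<j}\|B_{m_i}^*(f_{s,m_j}-f_s)\|<\delta2^{-j}\quad(|s|<K).$$

Put $A_j=B_{m_j}$. For $s=(m_j)_{j\in E}$, telescoping gives $|d_s-1|\le\delta$ and $\sum_{i\notin E}\|A_i^*f_s\|\le2\delta$. Thus, with $b=1+\sup_n\|B_n\|$, every word satisfies

$$\|A(Ex)\|\le(1+b\delta)\|Ex\|,\qquad \|Ax\|\ge(1-b\delta)\|Ex\|-2\delta\max_i\|x_i\|.$$

For small $\delta$, taking $E$ to contain a largest letter gives $\max_i\|x_i\|\le2\|Ax\|$. Substituting this back proves (2.2). □

For a given model, let $\Gamma_n$ be the largest norm of a word with at most $n$ nonzero letters, each of norm at most one. The sequence $\Gamma_n$ is nondecreasing and subadditive, and $\Gamma_1=1$. Define $\alpha\in(0,1)$ by $2^{-\alpha}=1-\delta_X(1/2)$.

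**Lemma 2.5.** *Every model has the following properties.*

1. *Multiplying letters by numbers in $[0,1]$ does not increase the norm.*
2. *The model is uniformly convex and uniformly smooth, with the bounds $\delta_X$ and $\rho_X$. Its duality mapping satisfies $\langle Jy,d\rangle=0$ when $y$ and $d$ have disjoint supports.*
3. *$\Gamma_n=o(n)$, and*

$$\Gamma_n\le2(n/n')^\alpha\,\Gamma_{n'}\qquad(n\le n').\tag{2.4}$$

*Proof.* By (2.2), $\|Ex\|\le\|x\|$, and convexity gives (1). Also by (2.2), finite-dimensional subspaces embed almost isometrically in $X$, which gives the moduli. For disjoint $y,d$, the function $t\mapsto\|y+td\|$ is minimal at zero. This proves (2).

Appending a letter of norm at most one to a word of norm $s>0$ therefore increases its norm by at most $\min\{1,2s\rho_X(1/s)\}$. This tends to zero as $s\to\infty$, so $\Gamma_n=o(n)$.

Finally, the words $(x,0)$ and $(x,x)$ have norm at most $\|x^2\|$ and are at distance at least $\|x^2\|/2$. Hence
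$$\|x\|\le\|(x,x/2)\|\le2^{-\alpha}\|x^2\|.$$
Thus $\Gamma_{2n}\ge2^\alpha\Gamma_n$, which implies (2.4). □

In the next lemma, scalar sequences are indexed from $0$, and $e(\theta)$ is the piecewise linear path in $\ell_1$ with $e(n)=e_n$. The cone over this path is the set used in [14].

**Lemma 2.6.** *There is an absolute constant $c_*$ with the following property. For every integer $m\ge1$ there are functions $s:c_{00}\to[0,1]$ and $\theta:c_{00}\to[0,\infty)$ such that:*

1. *$\Phi(x)=s(x)e(\theta(x))$ satisfies $\|\Phi(x)-\Phi(x')\|_1\le c_*m^2\|x-x'\|_\infty$.*
2. *If $y$ is supported in $[\lfloor\theta(x)\rfloor,\lfloor\theta(x)\rfloor+m]$ and $\|y\|_1\ge6$, then $\|x-s(x)y\|_\infty>1/(4m)$.*

*Proof.* Let $r(x)$ be the $\ell_\infty$-distance from $x$ to the sequences supported on $m+1$ consecutive integers. Put

$$\mu_n=(|x_n|-r(x))_+,\qquad M=\sum_n\mu_n,\qquad \tau=\frac1{mM}\sum_nn\mu_n,$$

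with $\tau=0$ if $M=0$. Then $\mu$ is supported on $m+1$ consecutive integers. Define $\theta=mt$ and

$$s=\min\{1,\max\{|M-2|,3-\tau\}\},\qquad
t=\begin{cases}0,&M\le2,\\ \big(\tau-3+6\min\{1,(M-3)_+\}\big)_+,&M>2.\end{cases}$$

At $M=2$, the two formulas for $t$ agree if $\tau\le3$, while $s=0$ if $\tau\ge3$. So $se(mt)$ is an $O(m)$-Lipschitz function of $(M,\tau)$. It is constant for $M\le1$.

We have $\|\mu-\mu'\|_1\le8m\|x-x'\|_\infty$. If $M\ge1$ and $x'$ is close to $x$, then $M'\ge1/2$ and the supports of $\mu,\mu'$ intersect. The identity

$$mM'(\tau'-\tau)=\sum_n(n-m\tau)(\mu_n'-\mu_n)$$

then gives $|\tau'-\tau|\le4\|\mu'-\mu\|_1$. Thus the pointwise Lipschitz constant of $\Phi$ is everywhere $O(m^2)$, and (1) follows along segments.

Inspection of the ranges $M\le2$, $2<M\le3$ and $M>3$ shows that

$$|t-\tau|\le2\quad\Longrightarrow\quad s=1\ \text{ and }\ M\le4.\tag{2.5}$$

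Suppose that (2) fails. Then $r(x)\le1/(4m)$, so $M\ge6s-1$. Since $s=1$ for $M\le1$, we must have $M>1$. Some $\mu_n$ therefore exceeds $1/(2m)$, and this $n$ lies in the support of $y$. Both $\theta$ and $m\tau$ are within $m$ of $n$. Now (2.5) contradicts $M\ge6s-1$. □

## 3. Main results

In Propositions 3.1–3.3, **$X$ is assumed to have the Fan property**, and a model is fixed.

Let $a\in G^L$ be nonzero. Divide the positions into consecutive blocks of length $L$, and let $S$ be the right shift by one block. Let $a_0$ be a copy of $a$ in one block, and put
$$a_j=S^ja_0,\qquad Y=\operatorname{span}\{a_j:j\ge0\}.$$

**Proposition 3.1.** *Let $H$ be a word and $m\ge1$. Suppose that, for all $j\ge0$, the word $S^jH$ is disjoint from $a_l$ unless $j\le l<j+m$, and that*

$$|\langle Jy,S^jH\rangle|\le\gamma\qquad(y\in Y,\ \|y\|=1).\tag{3.1}$$

*Then, for some $\theta\in[0,1]$, the nearest point in $Y$ to $H_\theta=(1-\theta)H+\theta SH$ has norm at most $c_0m^2\gamma$, where $c_0=12c_*$.*

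*Proof.* Normalize $\|a\|=1$, and identify each $y\in Y$ with its coefficient sequence. Then $\|y\|_\infty\le\|y\|\le\|y\|_1$.

Extend the path by $H_{\theta+1}=SH_\theta$. By Lemma 2.5, the nearest point $\pi(\theta)\in Y$ exists, is unique, and involves only the $a_j$ with $\lfloor\theta\rfloor\le j\le\lfloor\theta\rfloor+m$. It is continuous in $\theta$ and satisfies $\pi(\theta+1)=S\pi(\theta)$.

Suppose that the conclusion fails. After scaling $H$, we may assume
$$\min_\theta\|\pi(\theta)\|=6,\qquad c_*m^2\gamma\le\tfrac12.$$
Put $R=2(m+1)\|H\|$, so that $\|\pi(\theta)\|_1\le R$.

*Step 1: a contraction in the model.* For $y\in Y$ with $\|y\|_1\le R$, use Lemma 2.6 to define

$$z(y)=s(y)H_{\theta(y)}=\sum_j\Phi_j(y)S^jH,\qquad \bar z(y)=s(y)\pi(\theta(y)).$$

Thus $\bar z(y)$ is the nearest point in $Y$ to $z(y)$. For $\kappa\in(0,1)$, set

$$T_0y=(1-\kappa)y+\kappa z(y),\qquad y^+=(1-\kappa)y+\kappa\bar z(y).$$

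Note that $\|y^+\|_1\le R$. For $y\ne y'$, write $u=(y-y')/\|y-y'\|$ and $d=(z(y)-z(y'))/\|y-y'\|$. Lemma 2.6(1) and (3.1) give $\langle Ju,d\rangle\le1/2$ and $\|d\|\le c_*m^2\|H\|$. Consequently,

$$\|u+\kappa(d-u)\|\le1-\frac\kappa2+2\rho_X\big(\kappa(1+c_*m^2\|H\|)\big).$$

Fix $\kappa$ so small that $T_0$ has Lipschitz constant at most $1-\kappa/4$.

Let $D=\|H\|+R$. By Lemma 2.6(2), $\|y-\bar z\|>1/(4m)$, and hence $1/(8m)\le\|z-y\|\le D$. Uniform convexity gives

$$\|z-\bar z\|\le\Big\|z-\frac{y+\bar z}2\Big\|\le\Big(1-\delta_X\Big(\frac1{4mD}\Big)\Big)\|z-y\|.$$

There is therefore a number $g>0$, independent of $y$, such that

$$\|T_0y-y^+\|+g\le\|T_0y-y\|\le D.\tag{3.2}$$

*Step 2: transfer to $X$.* By Lemma 2.5(3), choose $N$ with $2R\Gamma_{NL}/N<g/2$. Take $A$ as in (2.2), with
$$K=(2N+m+1)L+4|\operatorname{supp}H|$$
and with $\varepsilon\in(0,1)$ so small that $(1+\varepsilon)^2(1-\kappa/4)<1$ and $4\varepsilon D<g$.

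The map $y\mapsto Ay=\sum_jy_jAa_j$ extends to $\ell_1$, where it is injective by (2.2). Since $Aa_j\rightharpoonup0$, it is weak*-to-weak continuous. Hence
$$C=\{Ay:\|y\|_1\le R\}$$
is weakly compact and convex. Define

$$\hat y_j=\operatorname{sgn}(y_j)(|y_j|-R/N)_+,\qquad T(Ay)=AT_0\hat y.$$

The sequence $\hat y$ has at most $N$ nonzero terms. Each $\hat y_j-\hat y_j'$ equals $y_j-y_j'$ multiplied by a number in $[0,1]$. If $E$ is the union of the supports of the words $\hat y$ and $\hat y'$, then

$$\|\hat y-\hat y'\|\le\|E(y-y')\|\le(1+\varepsilon)\|Ay-Ay'\|.$$

The word $T_0\hat y-T_0\hat y'$ has at most $K$ nonzero letters, so (2.2) shows that $T$ is a contraction.

Next, $\|y-\hat y\|_\infty\le R/N$ and $\|y-\hat y\|_1\le R$. Thus $y-\hat y$ lies in the closed convex hull of the sequences with at most $N$ nonzero terms, each of modulus at most $R/N$. It follows that $\|Ay-A\hat y\|<g/2$. By (2.2) and (3.2),

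$$\|TAy-Ay\|-\|TAy-A\hat y^+\|\ge\frac g2-2\varepsilon D>0.$$

Since $A\hat y^+\in C$, we have $F(P_CT)=\emptyset$. This contradicts the Fan property. □

We now show that a pattern repeated many times can be rotated at little cost. Given $w_1,\dots,w_r\in G$ and $0\le i\le r$, write

$$\nu_n(x)=\|w_1^n\cdots w_i^n\;x^n\;w_{i+1}^n\cdots w_r^n\|\qquad(x\in G^k).$$

**Proposition 3.2.** *Let $\beta=\alpha^3/72$. If all $w_j$ and $x_j$ have norm at most one, then every orthogonal $k\times k$ matrix $U$ satisfies*

$$|\nu_n(Ux)-\nu_n(x)|\le c\,n^{-\beta}\Gamma_n,\tag{3.3}$$

*where $c$ depends only on $k$, $r$ and $\alpha$.*

*Proof.* All implicit constants depend only on $k,r,\alpha$.

*Step 1: centering.* We claim that, for $k\ge2$ and every probability vector $v\in\mathbb R^k$,

$$\nu_n((I-vv^{\mathsf T})x)\le\nu_n(x)+O(n^{-3\beta}\Gamma_n).\tag{3.4}$$

Put
$$m=\lfloor n^{\alpha^2/24}\rfloor,\qquad N=\lfloor n^{\alpha/4}\rfloor,\qquad b=\lfloor n/(mN)\rfloor.$$
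At a cost of $O(\Gamma_{mN}+\Gamma_n/N)$, we may replace $\nu_n$ by $\nu=\nu_{mNb}$ and assume $v_j=n_j/N$ with nonnegative integers $n_j$. Let $z=\sum_jv_jx_j$. If $z=0$, there is nothing more to prove.

In $x^N$, mark the first letter in each of the first $n_1$ copies of $x$, the second letter in each of the next $n_2$ copies, and so on. Subtract $z$ from every marked letter, and call the resulting word $h$. Its marked letters $d_1,\dots,d_N$ have norm at most two and sum zero. Read cyclically, they change value at most $k$ times.

Extend $d_j$ periodically, and define the periodic sequence $g_j$ by
$$g_1=0,\qquad g_{j+1}-g_j=d_j.$$
Then $\|g_j\|\le2N$. Use blocks of length $kNb$, marked as in $h^b$. Let $a$ have the letters $z+g_j/N^2$ at the marked positions and zeros elsewhere. These letters have norm at most three, and $a\ne0$.

Let $H$ consist of $m$ consecutive blocks $h^b$, starting at the block of $a_0$, with the words $w_j^{mNb}$ on the appropriate sides. Each $w_j^{mNb}$ occupies $m$ identical blocks and uses only unmarked positions. This is possible because $k\ge2$. Then

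$$\|H-SH\|=O(\Gamma_{Nb}),\qquad
\Big\|H+\sum_{l<m}a_l\Big\|\le\nu(x)+\frac{2\Gamma_n}N.\tag{3.5}$$

To verify (3.1), take a unit vector $y=\sum_ly_la_l$ and a block $l$. Let $d$ and $d'$ be the words with letters $d_j$ and $d_{j-1}$, respectively, at the marked positions of this block. By Lemma 2.5(2), the pairing of $Jy$ with the copy of $h^b$ in this block equals $\langle Jy,d\rangle$, and it vanishes if $y_l=0$.

Otherwise, the words $y+y_ld/N^2$ and $y-y_ld'/N^2$ arise from $y$ by cyclically shifting the marked letters of the block, one step in either direction. Up to zero letters, such a shift deletes one letter and inserts another. Both words therefore have norm at most $1+3|y_l|$. Applying $Jy$ gives

$$\operatorname{sgn}(y_l)\langle Jy,d\rangle\le3N^2,\qquad
-\operatorname{sgn}(y_l)\langle Jy,d'\rangle\le3N^2.$$

Since $\|d-d'\|\le2k\Gamma_b$, condition (3.1) holds with $\gamma=m(3N^2+2k\Gamma_b)$.

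For the $\theta$ supplied by Proposition 3.1,
$$\|H_\theta\|\le\Big\|H_\theta+\sum_{l<m}a_l\Big\|+c_0m^2\gamma.$$
Together with (3.5), this yields

$$\|H\|\le\nu(x)+O\big(m^3N^2+m^3\Gamma_b+\Gamma_{Nb}+\Gamma_n/N\big).\tag{3.6}$$

The average of the $N$ cyclic shifts of $h$ by multiples of $k$ is $((I-vv^{\mathsf T})x)^N$. Replacing $h$ throughout $H$ by one such shift moves at most $kN$ letters from one end of $h^{mb}$ to the other. By convexity,

$$\nu((I-vv^{\mathsf T})x)\le\|H\|+2kN.$$

Finally, (2.4) gives
$$\Gamma_n\ge n^\alpha/2,\quad \Gamma_b\le2N^{-\alpha}\Gamma_n,\quad \Gamma_{Nb}\le2m^{-\alpha}\Gamma_n,\quad \Gamma_{mN}\le2n^{-\alpha/2}\Gamma_n.$$
All the errors are thus $O(n^{-\alpha^3/24}\Gamma_n)$, which proves (3.4).

*Step 2: rotations.* The matrices below are Euclidean contractions. Hence all letters remain bounded in terms of $k$, and (3.4) continues to apply by homogeneity. Also,
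$$|\nu_n(Vx)-\nu_n(V'x)|=O(\|V-V'\|\Gamma_n).$$

Let $v,v'$ be Euclidean unit vectors with nonnegative coordinates, and suppose $v^{\mathsf T}x=0$. Let $R$ be the rotation in their plane taking $v$ to $v'$. Choose equally spaced points $v=v^{(0)},\dots,v^{(t)}=v'$ on the short arc, and let $\Pi_j$ project orthogonally onto $(v^{(j)})^\perp$. Since $\cos^t(\varphi/t)=1-O(1/t)$ for $0\le\varphi\le\pi/2$,

$$\|\Pi_t\cdots\Pi_0-R\Pi_0\|=O(1/t).$$

For the probability vector $u=v^{(j)}/\|v^{(j)}\|_1$, we have
$$\|(I-uu^{\mathsf T})^t-\Pi_j\|\le(1-1/k)^t.$$
Apply (3.4) $t^2$ times, use $\Pi_0x=x$, and take $t=\lceil n^\beta\rceil$. This gives

$$\nu_n(Rx)\le\nu_n(x)+O(n^{-\beta}\Gamma_n),\qquad v'^{\mathsf T}Rx=0.\tag{3.7}$$

For arbitrary $x$, add zero letters with indices $0$ and $k+1$. For distinct $j,l\ge1$ and $\varphi\in[0,\pi/2]$, apply (3.7) along the three arcs

$$e_0\longrightarrow e_j\longrightarrow\cos\varphi\,e_j+\sin\varphi\,e_l\longrightarrow e_0.$$

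The product of these three rotations fixes $e_0$ and rotates the $(j,l)$-plane through $\varphi$. The matrix $U\oplus(\det U)$ is a product of $O(1)$ such coordinate rotations. This proves one inequality in (3.3). The other follows by using $U^{-1}$. □

**Proposition 3.3.** *There is $\Lambda\ge1$, depending only on $\alpha$, such that for every word $x$ the limit*
$$q(x)=\lim_{j\to\infty}2^{-j/2}\|x^{2^j}\|$$
*exists and lies between $\Lambda^{-1}\|x\|$ and $\Lambda\|x\|$. Moreover, $\sup_n\Gamma_n/\sqrt n<\infty$, and*

$$\|Ux\|\le\Lambda^2\|x\|\qquad(x\in G^k,\ U\text{ orthogonal}).\tag{3.8}$$

*Proof.* Let $\|x\|=1$ and $\sigma_n=\|x^n\|$. In the block model over $\mathbb R$ generated by $x$, the corresponding $\Gamma_n$ is at most $2\sigma_n$. Apply Proposition 3.2 there, with $r=0$, to a rotation taking $(1,1)$ to $(\sqrt2,0)$. We obtain

$$\Big|\frac{\sigma_{2n}}{\sqrt2\,\sigma_n}-1\Big|\le c(\alpha)n^{-\beta}.$$

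These ratios also lie in $[2^{-1/2},2^{1/2}]$. Their product over $n=2^j$ therefore converges, with positive upper and lower bounds depending only on $\alpha$. This proves the assertions about $q$.

Expanding letters in a basis of $G$ and using Lemma 2.5(1) now gives $\sup_n\Gamma_n/\sqrt n<\infty$ in the original model. Hence the error in (3.3) is $o(\sqrt n)$. Thus $q(Ux)=q(x)$, and (3.8) follows. □

**Theorem 3.4.** *Let $X$ be uniformly convex and uniformly smooth. If $X$ has the Fan property, then $X$ is asymptotically Hilbertian, with a constant depending only on $\delta_X(1/2)$.*

*Proof.* We first show that the letter space $G$ of every model satisfies (2.1) with a uniform constant. Along a free ultrafilter on the powers of two, define

$$Q(x_1,\dots,x_k)=\lim_n n^{-1/2}\|x_1^n\cdots x_k^n\|.$$

By Proposition 3.3, this is a norm, equal to $q$ on single letters. It is a limit of block models, so it is a model.

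By Proposition 3.2, replacing a letter $\pm\sqrt j\,u$ by $j$ letters $u$ does not change $Q$. Rescaling $u$ and using continuity, we obtain

$$Q(w,su,tu,w')=Q\big(w,\sqrt{s^2+t^2}\,u,w'\big)\tag{3.9}$$

for all words $w,w'$ and all real $s,t$.

Put $c_1=6c_0$. We claim that, for letters $u,v$,

$$q(v)\ge c_1q(u)\quad\Longrightarrow\quad Q(w,u,w')\le Q(w,v,w').\tag{3.10}$$

We may assume $u\ne0$. Apply Proposition 3.1 in the model $Q$ with $a=(2u,v,0)$. Number the blocks so that $a_0$ occupies block $0$. Let $H$ have $2u$ in the first position of this block. Place the letters of $w$ in the third positions of blocks $\dots,-4,-2$, and those of $w'$ in the third positions of blocks $2,4,\dots$.

The hypotheses hold with $m=1$ and $\gamma=2q(u)$. So, for some $\xi=(\xi_0,\xi_1)=(1-\theta,\theta)$, the nearest point $\lambda_0a_0+\lambda_1a_1$ to $H_\theta$ has norm at most $2c_0q(u)$. By Lemma 2.5(1) and (3.9), its norm is at least $|\lambda|q(v)$, where $|\cdot|$ is the Euclidean norm. Hence $|\lambda|\le1/3\le|\xi|/2$. Therefore

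$$\begin{aligned}
|\xi|\,Q(w,v,w')&=Q(H_\theta-\xi_0a_0-\xi_1a_1)\\
&\ge Q(H_\theta-\lambda_0a_0-\lambda_1a_1)\\
&\ge Q\big(|\xi|w,\,2|\xi-\lambda|u,\,|\xi|w'\big)\\
&\ge|\xi|\,Q(w,u,w').
\end{aligned}$$

This proves (3.10).

Fix $e\in G$ with $q(e)=1$. Use (3.10) to compare a word $x$, one letter at a time, with the words having letters $c_1^{\pm1}q(x_i)e$. By (3.9),

$$c_1^{-1}\Big(\sum_iq(x_i)^2\Big)^{1/2}\le Q(x)\le c_1\Big(\sum_iq(x_i)^2\Big)^{1/2}.$$

Combining this with (3.8) for the model $Q$, we conclude that

$$G,\text{ with its original norm, satisfies (2.1) with }D=c_1^2\Lambda^4.\tag{3.11}$$

Now suppose that, for some $d$, every closed subspace of finite codimension in $X$ contains a $d$-dimensional subspace at Banach–Mazur distance greater than $D+1$ from $\ell_2^d$. Choose such subspaces $G_n$ inductively. After choosing $G_n$, select finitely many unit functionals that norm $G_1+\cdots+G_n$ within a factor of two, and require all later subspaces to lie in their kernels.

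A weak cluster point of a bounded sequence $u_n\in G_n$ lies in the closed span of the $G_n$ and is annihilated by all the selected functionals. It is therefore zero, and $u_n\rightharpoonup0$ by reflexivity.

A subsequence of $\{G_n\}$ converges in Banach–Mazur distance to a space $G$ whose distance from $\ell_2^d$ is at least $D+1$. Lemma 2.4 supplies a model over $G$. This contradicts (3.11) and Lemma 2.1. □

**Corollary 3.5.** *Let $X$ satisfy the hypotheses of Theorem 3.4, and let $Z$ embed isomorphically in $X$. If $Z$ has a subsymmetric basis or is a Köthe function space on $[0,1]$, then $Z$ is isomorphic to a Hilbert space.*

*Proof.* Consider the powers of the basis shift, or multiplication by the Rademacher functions. Since $Z$ is reflexive, these give uniformly isomorphic embeddings $B_n:Z\to X$ with $B_nz\rightharpoonup0$. On any finite-dimensional subspace, a subsequence of the norms $\|B_n\cdot\|$ converges. Lemma 2.4 and (3.11) give (2.1) there, with a constant independent of the subspace. Apply Lemma 2.1. □

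We turn to sufficient conditions. The proof uses the Galerkin method familiar from monotone variational inequalities.

**Theorem 3.6.** *Let $X$ be uniformly convex and uniformly smooth, and assume (A1) and (A2). Let $C\subseteq X$ be nonempty, bounded, closed and convex, and let $T:C\to X$ be nonexpansive. Then $F(P_CT)\ne\emptyset$. In particular, $T$ has a fixed point if it satisfies the NNO condition.*

*Proof.* Take all limits of real sequences along a fixed free ultrafilter. By (A2), $|a|=\lim\|a_n\|$ is a Hilbert seminorm on the weakly null sequences. We first observe that, for $w\in X$,

$$\lim\|w+a_n\|\ge|a|,\qquad
|a|<|b|\ \Longrightarrow\ \lim\|w+a_n\|<\lim\|w+b_n\|.\tag{3.12}$$

The first assertion holds because (A1) gives $\lim\|w+a_n\|=\lim\|w-a_n\|$. For the second, the convex function $\psi(t)=\lim\|w+tb_n\|$ is minimal at zero by weak lower semicontinuity. By uniform convexity it is constant on no interval, so it is strictly increasing for $t\ge0$. By (A1), $\lim\|w+a_n\|=\psi(|a|/|b|)$.

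The continuous map $P_CT$ leaves some nonempty separable closed convex subset of $C$ invariant, so we may assume that $C$ is separable. Choose increasing polytopes $C_n\subseteq C$ with dense union. Brouwer's theorem gives $x_n=P_{C_n}Tx_n$. Put $V_n=Tx_n-x_n$. Then $\langle JV_n,y-x_n\rangle\le0$ for $y\in C_n$, and hence

$$\lim\langle JV_n,y-x_n\rangle\le0\qquad(y\in C).\tag{3.13}$$

After passing to a subsequence, write $x_n=x+a_n$ and $V_n=w+h_n$, with $x\in C$ and $a,h$ weakly null. Taking $y=x$ in (3.13) gives $\lim\langle JV_n,a_n\rangle\ge0$. Therefore $\lim\|V_n+ta_n\|\ge\lim\|V_n\|$ for $t\ge0$. By (3.12), $|h+ta|\ge|h|$, so $\langle h,a\rangle\ge0$.

Put $w'=x+w-Tx$. Nonexpansiveness and (3.12) give

$$|a+h|\le\lim\|w'+a_n+h_n\|=\lim\|Tx_n-Tx\|\le|a|.$$

Thus $|h|=0$. By (A1), we now have $\lim\|a_n\pm w'\|\le|a|$, and uniform convexity forces $w'=0$. So $V_n\to Tx-x$ in norm along the ultrafilter. Since $J$ is norm continuous, (3.13) becomes
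$$\langle J(Tx-x),y-x\rangle\le0\qquad(y\in C).$$
This says that $x=P_CTx$. □

**Theorem 3.7.** *Let $X$ be uniformly convex and uniformly smooth, and assume (L). The following statements are equivalent.*

1. *Every nonexpansive NNO mapping from a nonempty bounded closed convex subset of $X$ into $X$ has a fixed point.*
2. *$X$ has the Fan property.*
3. *$X$ satisfies (A2).*

*Proof.* Theorem 3.6 gives (3)⇒(1), and (1)⇒(2) follows from the remark after Definition 1.3. Assume (2). We may suppose that $X$ is infinite-dimensional.

Consider a model given by Lemma 2.4. The function $\Psi$ is $1$-Lipschitz in its first variable, so
$$\|(x_1,\dots,x_k)\|=\Psi\big(\|(x_1,\dots,x_{k-1})\|,\|x_k\|\big).$$
Thus the norm of a word depends only on the norms of its letters. By Lemma 2.5(1), it is nondecreasing in each of them.

Let $a\perp h$ be nonzero letters. Proposition 3.1 applies with $H=h$, $L=m=1$ and $\gamma=0$. For some $\theta$, the nearest point in $Y$ to $((1-\theta)h,\theta h)$ is therefore zero. Replacing $h$ by $h+ta$ in this word adds an element of $Y$ and multiplies the norm by $\|h+ta\|/\|h\|$. Hence $h\perp a$. By Lemma 2.2, $G$ is Euclidean whenever $\dim G\ge3$.

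Given weakly null sequences $\{a_n\}$ and $\{b_n\}$, adjoin the sequences $\{e_{3n}\}$, $\{e_{3n+1}\}$, $\{e_{3n+2}\}$ from a normalized basic sequence in $X$. These are weakly null by reflexivity. Every subsequence has a further subsequence along which the norms of all linear combinations of the five sequences converge. The limiting seminorm has rank at least three. On a complement of its kernel, it is Euclidean by the preceding paragraph. This proves (A2). □

*Example 3.8.* Let
$$X=\Big(\sum_n\ell_{p_n}^{k_n}\Big)_{\ell_2},\qquad k_n\ge2,\quad \tfrac32\le p_n\le3.$$
This space is uniformly convex and uniformly smooth, and it satisfies (L) with $\Psi(s,t)=(s^2+t^2)^{1/2}$. By Clarkson's inequalities, the two sides of the parallelogram law in $\ell_p^k$ differ by a factor of at most $2^{|1-2/p|}$. Hence $p_n\to2$ implies (A2). The converse follows by testing two unit coordinate vectors in each summand. Thus $X$ has the Fan property exactly when $p_n\to2$.

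If $p_n\to2$ and $k_n^{|1/2-1/p_n|}\to\infty$, then the NNO fixed point theorem holds in a space that is not isomorphic to a Hilbert space. So "asymptotically" cannot be removed from Theorem 3.4. If $p_n=3$ and $k_n=2$, the fixed point theorem fails in a space isomorphic to $\ell_2$. So the isomorphic condition in Theorem 3.4 is not sufficient by itself.

## References

[1] S. Matsushita and D. Kuroiwa, "Strong convergence of averaging iterations of nonexpansive nonself-mappings," *J. Math. Anal. Appl.*, vol. 294, pp. 206–214, 2004.

[2] R. Wangkeeree, "Viscosity approximation methods for nonexpansive nonself-mappings in Hilbert spaces," *Int. J. Math. Math. Sci.*, Article ID 48648, 2007.

[3] B. R. Halpern and G. M. Bergman, "A fixed-point theorem for inward and outward maps," *Trans. Amer. Math. Soc.*, vol. 130, pp. 353–358, 1968.

[4] K. Fan, "Extensions of two fixed point theorems of F. E. Browder," *Math. Z.*, vol. 112, pp. 234–240, 1969.

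[5] S. P. Singh and B. Watson, "Proximity maps and fixed points," *J. Approx. Theory*, vol. 39, pp. 72–76, 1983.

[6] T.-C. Lin, "A note on a theorem of Ky Fan," *Canad. Math. Bull.*, vol. 22, pp. 513–515, 1979.

[7] J. Caristi, "Fixed point theorems for mappings satisfying inwardness conditions," *Trans. Amer. Math. Soc.*, vol. 215, pp. 241–251, 1976.

[8] S. Matsushita and W. Takahashi, "Strong convergence theorems for nonexpansive nonself-mappings without boundary conditions," *Nonlinear Anal.*, vol. 68, pp. 412–419, 2008.

[9] OpenAI, "Fixed points of nonexpansive maps in reflexive Banach spaces," preprint, github.com/openai/math, 2026.

[10] R. R. Phelps, "Convex sets and nearest points," *Proc. Amer. Math. Soc.*, vol. 8, pp. 790–797, 1957.

[11] G. Pisier, "Weak Hilbert spaces," *Proc. London Math. Soc.*, vol. 56, pp. 547–579, 1988.

[12] T.-C. Lim, "Asymptotic centers and nonexpansive mappings in conjugate Banach spaces," *Pacific J. Math.*, vol. 90, pp. 135–143, 1980.

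[13] A. Brunel and L. Sucheston, "On B-convex Banach spaces," *Math. Systems Theory*, vol. 7, pp. 294–299, 1974.

[14] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proc. Amer. Math. Soc.*, vol. 93, pp. 633–639, 1985.

[15] N. J. Kalton and B. Randrianantoanina, "Surjective isometries on rearrangement-invariant spaces," *Quart. J. Math. Oxford*, vol. 45, pp. 301–327, 1994.

[16] G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*, CBMS Regional Conference Series, vol. 60, American Mathematical Society, 1986.

[17] R. C. James, "Inner products in normed linear spaces," *Bull. Amer. Math. Soc.*, vol. 53, pp. 559–564, 1947.

[18] E. Odell, "On Schreier unconditional sequences," *Contemp. Math.*, vol. 144, pp. 197–201, 1993.
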